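\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\HH}{\mathcal H}
\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\begin{document}
\title{\bf A billiard criterion for unifying splitting methods\\ for the monotone inclusion problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Many splitting methods are designed to become known two-operator methods when the other operators vanish. We determine exactly how fast these special cases can be. Consider a stationary method, with any finite memory, that calls $n$ resolvents and up to $n$ cocoercive operators once per iteration. Its two-operator special cases have a common effective stepsize $\alpha$ and slowdown factors $\tau_{ij}$ relative to the Douglas--Rachford method. We prove that a convergent method with these data exists if and only if the $\tau_{ij}$ are the edge lengths of a simplex in which every closed polygon visiting the facet hyperplanes in order has weighted length greater than one. The weights are determined by $\alpha$ and the cocoercivity constants. Necessity requires only convergence on affine problems. Sufficiency comes from an explicit algorithm that stores $n$ vectors. As consequences, we obtain the best ergodic rate constant over all such resolvent methods, show that the Davis--Yin stepsize range is optimal for every relaxation parameter in $[1,2)$, and prove that no two-operator method has convergent direct extensions to arbitrarily many operators.
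\end{abstract}

\section{Introduction}
Let $\HH$ be a real Hilbert space and let $n\ge2$. For $i=1,\dots,n$, let $A_i:\HH\to2^{\HH}$ be maximal monotone and let $B_i:\HH\to\HH$ be $\beta_i$-cocoercive, where $\beta_i=\infty$ means that $B_i$ is absent. We study the problem
\begin{equation}\label{cp}
\text{find }x\in\HH\text{ such that }0\in\sum_{i=1}^n(A_ix+B_ix).
\end{equation}
For three operators, $0\in Ax+Bx+Cx$, Davis and Yin \cite{DY} found a method that becomes the Douglas--Rachford (DR) method \cite{LM} when $B=0$ and the forward-backward method when $A=0$ or $C=0$. Other combinations appear in \cite{RT,RV}. Recently, Wang, Xia and Cai \cite{WXC} proposed
\begin{equation}\label{wxc}
\begin{cases}
x^{k+1}=J_{\gamma C}(z^k-\gamma By^k),\\
y^{k+1}=J_{\gamma A}(2x^{k+1}-z^k),\\
z^{k+1}=z^k+\lambda(y^{k+1}-x^{k+1}).
\end{cases}
\end{equation}
For $\lambda=1$, its three special cases are DR, the reflected forward-backward method \cite{CV} and the forward-reflected-backward method \cite{FRB}. They proved convergence for $\gamma<2\beta\lambda(2-\lambda)/(8-3\lambda)$, noted that this is more restrictive than what the special cases need, and asked whether the range can be enlarged.

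Unification can also fail altogether. The direct extension of the alternating direction method of multipliers (ADMM) is a form of DR on every pair of blocks, yet it diverges for three blocks \cite{CHYY}. Convergent methods for many operators have therefore been built around quadratic Lyapunov functions \cite{Ryu,MT,AMTT,MBG,BCN,DTT}. \AA kerman, Chenchene, Giselsson and Naldi \cite{ACGN} characterized all averaged methods with minimal memory, and within such families the coefficients are chosen by heuristics or semidefinite programming \cite{ACGN,BB}. For two operators and one stored vector, all convergent methods are described in \cite{Ryu,NAG}. These results do not limit what can be achieved with more memory or without averagedness.

This leads to the question behind that of \cite{WXC}: \emph{how fast can the two-operator special cases of one convergent method be?} We answer it for all stationary methods that call each operator once per iteration. Speed is measured by two kinds of numbers, defined precisely in Section~\ref{s2}. The \emph{effective stepsize} $\alpha$ is the drift per iteration produced by a constant operator of unit size. The \emph{slowdown} $\tau_{ij}$ belongs to the special case in which only $A_i$ and $A_j$ are present: on two lines meeting at a small angle $\varepsilon$, DR turns its iterate by $\varepsilon$ per iteration, and the given method turns it by $\varepsilon/\tau_{ij}$ to first order. We call $(\alpha,\tau)$ the \emph{profile} of the method.

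Our main result, Theorem~\ref{main}, states that a convergent method with a given profile exists if and only if $0<\alpha<2\min_i\beta_i$, the $\tau_{ij}$ are the edge lengths of a simplex in $\R^{n-1}$, and
\begin{equation}\label{crit}
\sum_{i=1}^n\sqrt{1-\frac{\alpha}{2\beta_i}}\;\|\xi_i-\xi_{i-1}\|>1
\end{equation}
for every closed polygon $\xi_1,\dots,\xi_n=\xi_0$ with $\xi_i$ on the hyperplane of the $i$th facet. For three resolvents and an acute triangle, this says that Fagnano's billiard orbit is longer than one. Theorem~\ref{rate} shows that the profile bounds from below the worst-case ergodic rate on the full $n$-operator problem, and that our algorithm attains this bound when there are no forward terms.

The paper proceeds as follows. Section~\ref{s2} fixes the class of methods and proves two preliminary lemmas. Section~\ref{s3} contains the algorithm, the criterion and the rates. Section~\ref{s4} gives applications, and Section~\ref{s5} discusses the scope of the results.

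\section{Notations and preliminary results}\label{s2}
We write $J_A=(\mathrm{Id}+A)^{-1}$, and $\mathcal N_V$ for the normal cone of $V$. Standard facts on monotone operators are taken from \cite{BC}. The symbols $e_i$, $\one$ and $W^\dagger$ denote a coordinate vector, the vector of ones and the Moore--Penrose inverse. Real matrices act on powers of $\HH$ blockwise. For $p\in\R^{n-1}$ and $x\in\HH$, $p\otimes x\in\HH^{n-1}$ is obtained by multiplying $x$ by each coordinate of $p$. We regard $\CC^m$ as a real Hilbert space, and $^\top$ never includes conjugation. Put $\mathcal V=\{v\in\HH^n:\sum_iv_i=0\}$.

A \emph{frugal method} has a state $z\in\HH^D$, with $D$ arbitrary. One iteration evaluates
\[
B_1,\ J_{\gamma_1A_1},\ \dots,\ B_n,\ J_{\gamma_nA_n}
\]
in this order, skipping the absent $B_i$. Every argument, and the next state, is a fixed real linear combination of the components of $z$ and the outputs already computed. The coefficients and the $\gamma_i>0$ may depend on $n$ and the $\beta_i$ only. A forward evaluation after the last resolvent can be moved to the start of the next iteration by enlarging the state.

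Let $x_i$ be the output of the $i$th resolvent and $x_i+\gamma_ia_i$ its argument, so that $a_i\in A_ix_i$. Let $y_i$ be the argument of $B_i$ and $b_i=B_iy_i$. Then
\begin{equation}\label{model}
a=Nz-Sx-S'b,\qquad y=N'z+Rx+R'b,\qquad z^+=Mz+Ex+E'b
\end{equation}
for some real matrices, where $S$ is lower triangular with diagonal entries $1/\gamma_i$.

\begin{definition}
A frugal method is \emph{convergent} if the following holds whenever $\dim\HH<\infty$, all operators have affine graphs, and \eqref{cp} is solvable: for every $z^0$, the states $z^k$ converge and $x_1^k,\dots,x_n^k$ converge to a common solution.
\end{definition}

As in \cite{LRP}, we use transforms $\hat x(\zeta)=\sum_{k\ge0}x^k\zeta^{-k}$, and we always write $\zeta=1+h$. For $z^0=0$, eliminating the state from \eqref{model} gives
\begin{equation}\label{tf}
\hat a=-H\hat x-H'\hat b,\qquad \hat y=U\hat x+U'\hat b,
\end{equation}
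with rational matrices $H,H',U,U'$. In particular, $H(\zeta)=S-N(\zeta I-M)^{-1}E$. Put $G=H^{-1}$, so that $\hat x=-G\hat a$ when $b=0$.

\begin{definition}
The \emph{profile} $(\alpha,\tau)$ of a convergent method is given by $\tau_{ij}\ge0$ and
\begin{equation}\label{profile}
\alpha=\lim_{h\to0}hG_{ii}(1+h),\qquad
\alpha^2\tau_{ij}^2=\lim_{h\to0}\,(G_{ii}G_{jj}-G_{ij}G_{ji})(1+h).
\end{equation}
\end{definition}

Lemmas~\ref{expand} and~\ref{simplex} show that this is well defined and that $\alpha$ does not depend on $i$. Setting every operator except $A_i$ and $A_j$ to zero replaces $G$ by its principal $2\times2$ submatrix. Thus $\alpha$ and $\tau_{ij}$ depend only on that special case. For example, relaxed DR, which is \eqref{wxc} with $B=0$, has
\begin{equation}\label{drp}
G=\frac{\gamma\lambda}{h}\one\one^\top+\gamma\begin{pmatrix}1&0\\2&1\end{pmatrix},\qquad \alpha=\gamma\lambda,\qquad \tau_{12}=\frac1\lambda .
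\end{equation}

A \emph{simplex} always has affinely independent vertices $s_1,\dots,s_n\in\R^{n-1}$. Let $\theta_1,\dots,\theta_n$ be its barycentric coordinates, and put
\[
\nu_i=\nabla\theta_i,\qquad q_i=\nu_1+\dots+\nu_{i-1},\qquad Y=(\ip{\nu_i}{\nu_j})_{i,j}.
\]
Then $q_1=q_{n+1}=0$ and $\ip{\nu_i}{s_j}=\delta_{ij}-\theta_i(0)$. Hence $Y^\dagger$ is the Gram matrix of the centered vertices, and
\begin{equation}\label{edge}
\|s_i-s_j\|^2=(e_i-e_j)^\top Y^\dagger(e_i-e_j).
\end{equation}
Every symmetric positive semidefinite $Y$ with kernel $\R\one$ arises in this way; see \cite{Fiedler}. Given weights $\kappa_i>0$, the \emph{billiard length} of the simplex is
\[
\ell=\min\Big\{\sum_{i=1}^n\kappa_i\|\xi_i-\xi_{i-1}\|:\ \xi_0=\xi_n,\ \theta_i(\xi_i)=0\text{ for }i=1,\dots,n\Big\}.
\]
For a probability vector $\pi$, let $\bar q=\sum_i\pi_iq_i$ and $\Var_\pi(q)=\sum_i\pi_i\|q_i-\bar q\|^2$. With $t_i=\pi_1+\dots+\pi_i$, the identity $q_k=-\sum_{i\ge k}\nu_i$ gives
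\begin{equation}\label{var}
\Var_\pi(q)=\tr(YC_\pi),\qquad C_\pi=\big(\min\{t_i,t_j\}-t_it_j\big)_{i,j}.
\end{equation}
The first lemma is a duality in the spirit of the description of shortest billiard trajectories in \cite{Bezdek}.

\begin{lemma}\label{dual}
We have $1/\ell=\min_c\max_i\|q_i-c\|/\kappa_i$, and the following are equivalent:

{\rm(a)} $\ell>1$;

{\rm(b)} some $c\in\R^{n-1}$ satisfies $\|q_i-c\|<\kappa_i$ for all $i$;

{\rm(c)} $\Var_\pi(q)<\sum_i\pi_i\kappa_i^2$ for every probability vector $\pi$.
\end{lemma}
\begin{proof}
For any closed polygon with edges $d_i=\xi_i-\xi_{i-1}$, summation by parts gives
\[
\sum_i\ip{q_i}{d_i}=-\sum_i\ip{\nu_i}{\xi_i}=1-\sum_i\theta_i(\xi_i).
\]
Since $\nu_1,\dots,\nu_{n-1}$ form a basis, a translation achieves $\theta_i(\xi_i)=0$ for $i<n$. The edge tuples allowed in the definition of $\ell$ are therefore exactly those with $\sum_id_i=0$ and $\sum_i\ip{q_i}{d_i}=1$. So $1/\ell$ is the norm of the functional $d\mapsto\sum_i\ip{q_i}{d_i}$ on the subspace $\sum_id_i=0$, normed by $\sum_i\kappa_i\|d_i\|$. Its extensions are represented by the tuples $(q_i-c)_i$, and the Hahn--Banach theorem gives the formula.

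Thus (a) and (b) are equivalent. Also (b) implies (c), because $\Var_\pi(q)\le\sum_i\pi_i\|q_i-c\|^2$. Assume (c), take a minimizing polygon, and let $\pi_i$ be proportional to $\|d_i\|/\kappa_i$. Then
\[
1=\sum_i\ip{q_i-\bar q}{d_i}\le\Big(\sum_i\kappa_i\|d_i\|\Big)^{1/2}\Big(\sum_i\frac{\|d_i\|}{\kappa_i}\|q_i-\bar q\|^2\Big)^{1/2}<\ell.\qedhere
\]
\end{proof}

The second lemma uses Vesentini's theorem: the logarithm of the spectral radius of a holomorphic matrix function is subharmonic \cite[Section 6.4]{Ransford}.

\begin{lemma}\label{schwarz}
Let $T(w)$ be a square matrix of Laurent polynomials with $\|T(w)\|=O(|w|)$ as $w\to\infty$. Suppose that the powers of $T(w)$ converge whenever $|w|=1$. If $\mu>0$ and $T(1+\varepsilon)$ has an eigenvalue $1+\mu\varepsilon+o(\varepsilon)$ as $\varepsilon\downarrow0$, then $\mu<1$.
\end{lemma}
\begin{proof}
Write $\det(\zeta I-T(w))=(\zeta-1)^j\chi(\zeta,w)$ with $\chi(1,\cdot)\not\equiv0$. The given eigenvalue is a root of $\chi(\cdot,1+\varepsilon)$. Let $\rho(w)$ be the largest modulus of a root of $\chi(\cdot,w)$, and put $\psi(w)=\log\rho(w)-\log|w|$. By Vesentini's theorem for the companion matrix, $\psi$ is subharmonic on $\CC\setminus\{0\}$. It is bounded above near $\infty$, so it extends subharmonically to $\infty$.

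A matrix with convergent powers has no eigenvalue of modulus at least one other than $1$. Hence $\psi<0$ on the unit circle, except at the finitely many zeros of $\chi(1,\cdot)$. The Poisson kernel of the exterior disc at $1+\varepsilon$ is at least $\varepsilon/(2+\varepsilon)$. Therefore $\psi(1+\varepsilon)\le-c\varepsilon$ for some $c>0$ and all $\varepsilon\in(0,1)$. Since $\psi(1+\varepsilon)\ge(\mu-1)\varepsilon+o(\varepsilon)$, we get $\mu\le1-c$.
\end{proof}

\section{Algorithm and main theoretical results}\label{s3}
From now on the weights are
\[
\kappa_i=\sqrt{1-\alpha/(2\beta_i)}.
\]

\medskip\hrule\smallskip
\noindent\textbf{Algorithm 1.} The splitting method of a simplex for solving \eqref{cp}.
\smallskip\hrule\smallskip
\noindent\textbf{Initialization:} Take $\alpha\in(0,2\min_i\beta_i)$ and a simplex with $\ell>1$. Choose $c$ as in Lemma~\ref{dual}(b), and set, with indices modulo $n$,
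\[
p_i=q_i-c,\qquad r_i=1-\|p_i\|^2,\qquad \sigma_i=1-\ip{p_i}{p_{i+1}}.
\]
Choose $z^0\in\HH^{n-1}$ and $x_0^0\in\HH$.

\noindent\textbf{For} $k=0,1,\dots$: set $z_1^k=z^k$ and compute, for $i=1,\dots,n$,
\begin{align}
x_i^k&=J_{(\alpha/\sigma_i)A_i}\Big(\sigma_i^{-1}\big(r_ix_{i-1}^k-\nu_i^\top z_i^k-\alpha B_ix_{i-1}^k\big)\Big),\label{r1}\\
z_{i+1}^k&=z_i^k+\nu_i\otimes x_i^k.\label{r2}
\end{align}
Then set $z^{k+1}=z_{n+1}^k$ and $x_0^{k+1}=x_n^k$.
\smallskip\hrule\medskip

\begin{remark}\label{special}
1. Let $n=2$, $(A_1,A_2,B_1)=(C,A,B)$, $\beta_2=\infty$, $\alpha=\gamma\lambda$, and take the segment $[0,1/\lambda]$. Then $p_1=p$ and $p_2=p-\lambda$, where $|p|<\kappa_1$ and $|p-\lambda|<1$. Formally setting $p=1$ in \eqref{r1}--\eqref{r2} gives exactly \eqref{wxc}. Setting $p=\lambda-1$ gives the Davis--Yin method in the variable $-z_2^k$. Thus the two methods belong to a single one-parameter family.

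2. The Lyapunov argument below is of the kind used in \cite{AMTT,BCN,ACGN}. The last resolvent output is carried into the next iteration, as in \cite{WXC}. The purpose of the particular coefficients is to realize a prescribed profile.
\end{remark}

\subsection{Convergence analysis}
For $v\in\mathcal V$ put $\omega(v)=-\alpha\sum_js_j\otimes v_j$. With $\tau_{ij}=\|s_i-s_j\|$, we have
\begin{equation}\label{omega}
\nu_i^\top\omega(v)=-\alpha v_i,\qquad \|\omega(v)\|^2=\alpha^2\|v\|_\tau^2,\qquad
\|v\|_\tau^2:=-\sum_{i<j}\tau_{ij}^2\ip{v_i}{v_j}.
\end{equation}
Define $u_i^k=\alpha^{-1}(r_ix_{i-1}^k-\sigma_ix_i^k-\nu_i^\top z_i^k)$, so that $u_i^k\in A_ix_i^k+B_ix_{i-1}^k$. Our Lyapunov function is
\[
\phi_k(x,v)=\|z^k-p_1\otimes x-\omega(v)\|^2+r_1\|x_0^k-x\|^2.
\]

\begin{lemma}\label{energy}
For all $x\in\HH$ and $v\in\mathcal V$,
\begin{equation}\label{en}
\phi_{k+1}(x,v)=\phi_k(x,v)-\sum_ir_i\|x_i^k-x_{i-1}^k\|^2-2\alpha\sum_i\ip{u_i^k-v_i}{x_i^k-x}.
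\end{equation}
\end{lemma}
\begin{proof}
Let $\tilde z_i=z_i^k-p_i\otimes x-\omega(v)$ and $\tilde x_i=x_i^k-x$. Since $p_{i+1}-p_i=\nu_i$ and $r_i-\sigma_i=\ip{\nu_i}{p_i}$,
\begin{equation}\label{shift}
\tilde z_{i+1}=\tilde z_i+\nu_i\otimes\tilde x_i,\qquad
\alpha(u_i^k-v_i)=r_i\tilde x_{i-1}-\sigma_i\tilde x_i-\nu_i^\top\tilde z_i.
\end{equation}
Expand $\|\tilde z_{i+1}\|^2$ and use $2\sigma_i=\|\nu_i\|^2+r_i+r_{i+1}$ to obtain
\[
\|\tilde z_{i+1}\|^2+r_{i+1}\|\tilde x_i\|^2=\|\tilde z_i\|^2+r_i\|\tilde x_{i-1}\|^2-r_i\|\tilde x_i-\tilde x_{i-1}\|^2-2\alpha\ip{u_i^k-v_i}{\tilde x_i}.
\]
Summing over $i$ gives \eqref{en}.
\end{proof}

\begin{theorem}\label{conv}
If \eqref{cp} is solvable, then the state $(z^k,x_0^k)$ of Algorithm~1 converges weakly, the sequences $x_i^k$ converge weakly to a common solution, and $\sum_{k,i}\|x_i^k-x_{i-1}^k\|^2<\infty$.
\end{theorem}
\begin{proof}
Let $\mathcal U$ be the nonempty set of pairs $(x,v)\in\HH\times\mathcal V$ with $v_i\in(A_i+B_i)x$ for all $i$. For $(x,v)\in\mathcal U$ and $g=B_ix_{i-1}^k-B_ix$, monotonicity and cocoercivity give
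\[
\ip{u_i^k-v_i}{x_i^k-x}\ge\beta_i\|g\|^2+\ip g{x_i^k-x_{i-1}^k}\ge-\frac{1}{4\beta_i}\|x_i^k-x_{i-1}^k\|^2,
\]
with lower bound zero if $B_i$ is absent. By \eqref{en},
\[
\phi_{k+1}(x,v)\le\phi_k(x,v)-\sum_i(\kappa_i^2-\|p_i\|^2)\|x_i^k-x_{i-1}^k\|^2.
\]
The coefficients are positive, which proves the summability.

The map $\omega:\mathcal V\to\HH^{n-1}$ is an isomorphism, so we can write $z^k=p_1\otimes x_0^k+\omega(v^k)$. Then $\phi_k(x,v)$ is the squared distance from $(x_0^k,v^k)$ to $(x,v)$ in an equivalent Hilbert norm. Applying \eqref{shift} with $(x,v)=(x_0^k,v^k)$ shows that $u_i^k-v_i^k\to0$. Hence $\tilde u_i^k=u_i^k+B_ix_i^k-B_ix_{i-1}^k\in(A_i+B_i)x_i^k$ satisfies $\tilde u_i^k-v_i^k\to0$ and $\sum_i\ip{\tilde u_i^k}{x_i^k}\to0$.

Let $(x,v)$ be a weak cluster point of $(x_0^k,v^k)$, and let $v_i'\in(A_i+B_i)x_i'$ be arbitrary. Along a subsequence,
\[
0\le\sum_i\ip{\tilde u_i^k-v_i'}{x_i^k-x_i'}\longrightarrow\sum_i\ip{v_i-v_i'}{x-x_i'}.
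\]
The product of the operators $A_i+B_i$ is maximal monotone, so $(x,v)\in\mathcal U$. A Fej\'er monotone sequence whose weak cluster points lie in the target set converges weakly to a point of that set \cite[Lemma 2.47]{BC}. This proves the theorem.
\end{proof}

\subsection{The unification theorem}
We now turn to an arbitrary convergent frugal method \eqref{model}. The first lemma describes its transfer functions near $\zeta=1$. Testing a method on constant operators and on normal cones of points follows \cite{Ryu,MT,ACGN}.

\begin{lemma}\label{expand}
The functions $H',U,U'$ are holomorphic at $1$, with $\one^\top H'(1)=\one^\top$ and $U(1)\one=\one$. Moreover,
\begin{equation}\label{Hexp}
H(1+h)=W/h+H_0+hH_1+O(h^2),
\end{equation}
where $W\one=W^\top\one=0$, $\operatorname{rank}W=n-1$ and $\one^\top H_0\one=0$. The limits in \eqref{profile} exist, $\alpha>0$, and
\begin{equation}\label{aW}
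\frac1\alpha=\one^\top H_1\one-\one^\top H_0W^\dagger H_0\one,\qquad
\alpha\tau_{ij}^2=(e_i-e_j)^\top W^\dagger(e_i-e_j).
\end{equation}
Finally, if $z^0=0$ and $b^k\equiv0$, then
\begin{equation}\label{drift}
\begin{aligned}
x^k\equiv d\quad&\Longrightarrow\quad a^k=-(kW+O(1))d,\\
a^k\equiv g\quad&\Longrightarrow\quad x^k=-(k\alpha\one\one^\top+O(1))g.
\end{aligned}
\end{equation}
\end{lemma}
\begin{proof}
1: Consider the limit of a run on a solvable affine problem, with common resolvent output $x^*$. It is also a stationary run for the operators $a_i+(\cdot-x^*)$ and $b_i+\eta_i(\cdot-y_i)$, for any $\eta_i\in[0,1/\beta_i]$. This new problem is solvable, so $x^*$ solves it. As the $\eta_i$ are arbitrary, every such limit satisfies
\begin{equation}\label{lim}
\sum_i(a_i+b_i)=0,\qquad y_i=x^*\ \text{ whenever }\beta_i<\infty.
\end{equation}

2: Take $\HH=\R$, $A_i=\mathcal N_{\{0\}}$ and $B_i=0$. Then $z^+=Mz$, so $M^k$ converges geometrically to a matrix $M^\infty$, and $(\zeta I-M)^{-1}-M^\infty/h$ is holomorphic at $1$. By \eqref{lim}, $\one^\top NM^\infty=0$ and $N'M^\infty=0$. This gives \eqref{Hexp} with $W=-NM^\infty E$ and $\one^\top W=0$. It also gives the holomorphy of $U,U'$ and the first line of \eqref{drift}.

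3: Take $A_i=\mathcal N_{\{x^*\}}$, $B_i\equiv b_i$ and $z^0=0$. The limit
\[
\lim_ka^k=\lim_{h\downarrow0}h\hat a=-\lim_{h\downarrow0}(H\one x^*+H'b)
\]
exists for all $x^*$ and $b$. Hence $W\one=0$ and $H'$ is holomorphic at $1$. Now \eqref{lim} gives $\one^\top H_0\one=0$, $\one^\top H'(1)=\one^\top$ and $U(1)\one=\one$.

4: For $v\perp\one$, take $A_i=\mathrm{Id}+v_i$, $B_i=0$ and $z^0=0$. Then $x^k\to0$ and $a^k\to v$, geometrically because the iteration is affine. Thus $v=-W\hat x(1)$, and $W$ has rank $n-1$.

5: Let the columns of $Q$ be an orthonormal basis of $\one^\perp$. For a matrix $X$, put
\[
\mathcal S(X)=\one^\top X\one-\one^\top XQ(Q^\top XQ)^{-1}Q^\top X\one.
\]
We have $Q(Q^\top HQ)^{-1}Q^\top=hW^\dagger+O(h^2)$. Therefore $\mathcal S(H)=m_0h+O(h^2)$, where $m_0$ is the right-hand side of the first formula in \eqref{aW}. Block inversion yields
\begin{equation}\label{Gexp}
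G=\frac{(\one+O(h))(\one+O(h))^\top}{\mathcal S(H)}+hW^\dagger+O(h^2).
\end{equation}
With $a$ as the input, the state matrix of \eqref{model} is $M+ES^{-1}N$. This is the iteration matrix of the zero problem, so its powers converge and $G$ has at most a simple pole at $1$. Hence $m_0\ne0$. Now \eqref{Gexp} gives the limits in \eqref{profile}, both formulas in \eqref{aW}, and the second line of \eqref{drift}.

6: If $\alpha<0$, then $G_{11}(\zeta)<0$ for some $\zeta>1$. Let $A_1=-\mathrm{Id}/G_{11}(\zeta)$ and let all other operators vanish. This monotone problem has the unbounded run $a^k=\zeta^ke_1$, $x^k=-\zeta^kG(\zeta)e_1$, $z^k=(\zeta I-M)^{-1}Ex^k$. Thus $\alpha>0$.
\end{proof}

The next lemma computes eigenvalues near $1$ when the $A_i$ are normal cones of nearly coincident complex lines. We allow oblique projections, since they arise by analytic continuation.

\begin{lemma}\label{slow}
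Let $e\in\R^m$ be a unit vector. Let $g_i,f_i\in\CC^m$ depend on $\varepsilon>0$ and satisfy
\[
e^\top g_i=e^\top f_i=1,\qquad g_i=e+\varepsilon g_i'+O(\varepsilon^2),\qquad f_i=e+\varepsilon f_i'+O(\varepsilon^2).
\]
In the method, replace the $i$th resolvent by $g_if_i^\top/(f_i^\top g_i)$ and $B_i$ by a matrix $\varepsilon B_i'$, where $B_i'=0$ if $\beta_i=\infty$. For every nonzero root $\mu$ of
\begin{equation}\label{disp}
\frac{\mu^2}{\alpha}+\mu\sum_ie^\top B_i'e+\sum_{i,j}W_{ij}\,f_i'^\top g_j'=0,
\end{equation}
the iteration matrix has an eigenvalue $1+\mu\varepsilon+o(\varepsilon)$ as $\varepsilon\downarrow0$.
\end{lemma}
\begin{proof}
Let $\zeta=1+\mu\varepsilon$, with $\mu$ ranging over a compact subset of $\CC\setminus\{0\}$. For small $\varepsilon$, $\zeta$ is not an eigenvalue of $M$. We seek $x_j=c_jg_j$, with $c\ne0$, such that
\[
a=-H(\zeta)x-H'(\zeta)b,\quad y=U(\zeta)x+U'(\zeta)b,\quad b_i=\varepsilon B_i'y_i,\quad f_i^\top a_i=0.
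\]
Then $z=(\zeta I-M)^{-1}(Ex+E'b)$ produces the outputs $x\ne0$ and $b$, and is an eigenvector with eigenvalue $\zeta$.

The two middle equations give $b_l=\varepsilon\sum_jU_{lj}(1)c_jB_l'e+O(\varepsilon^2\|c\|)$. The normalization gives $f_i^\top g_j=1+\varepsilon^2f_i'^\top g_j'+O(\varepsilon^3)$. So the equations $f_i^\top a_i=0$ read $Xc=0$, where
\[
X_{ij}=H_{ij}(\zeta)+\frac{\varepsilon}{\mu}W_{ij}f_i'^\top g_j'+\varepsilon\sum_lH'_{il}(1)U_{lj}(1)\,e^\top B_l'e+O(\varepsilon^2).
\]
Here $X-H=O(\varepsilon)$ and $(Q^\top HQ)^{-1}=O(\varepsilon)$, while $H\one$ and $\one^\top H$ are bounded. Hence $\mathcal S(X)=\mathcal S(H)+\one^\top(X-H)\one+O(\varepsilon^2)$. By Lemma~\ref{expand}, the holomorphic function $\mu\mapsto\mu\,\mathcal S(X)/\varepsilon$ converges locally uniformly to the left-hand side of \eqref{disp}. Hurwitz's theorem provides zeros converging to each nonzero root, and $X$ is singular at these zeros.
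\end{proof}

\begin{lemma}\label{simplex}
The matrix $W$ is symmetric positive semidefinite. Consequently, the $\tau_{ij}$ are the edge lengths of a simplex, and this simplex has $Y=\alpha W$.
\end{lemma}
\begin{proof}
Given $d\in\CC^n$, let $A_i$ be the normal cone of the complex line spanned by $g_i=(1,\varepsilon d_i)\in\CC^2$, and let $B_i=0$. Lemma~\ref{slow} applies with $e=(1,0)$ and $f_i=\overline{g_i}$, and \eqref{disp} becomes $\mu^2=-\alpha\,\bar d^{\,\top}Wd$. Unless $\bar d^{\,\top}Wd\in[0,\infty)$, some root has positive real part. The iteration then has an eigenvalue of modulus greater than one, which is impossible. Since $d$ is arbitrary, $W$ is symmetric positive semidefinite. Its kernel is $\R\one$, and the last assertion follows from \eqref{edge} and \eqref{aW}.
\end{proof}

For $n=2$ and $d=(0,1)$, this proof gives the eigenvalues $1\pm\mathrm i\varepsilon/\tau_{12}+o(\varepsilon)$, which is the description of the slowdown in the introduction. We can now prove the main result.

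\begin{theorem}\label{main}
Fix $n\ge2$ and $\beta_1,\dots,\beta_n\in(0,\infty]$. For a real number $\alpha$ and nonnegative numbers $\tau_{ij}=\tau_{ji}$, $i\neq j$, the following are equivalent.

{\rm1.} Some convergent frugal method, with any number of stored vectors, has profile $(\alpha,\tau)$.

{\rm2.} Some frugal method with $n$ stored vectors has profile $(\alpha,\tau)$ and converges weakly on every solvable instance of \eqref{cp} in every Hilbert space.

{\rm3.} We have $0<\alpha<2\min_i\beta_i$, and the $\tau_{ij}$ are the edge lengths of a simplex with billiard length $\ell>1$; that is, \eqref{crit} holds.
\end{theorem}
\begin{proof}
Statement 2 clearly implies statement 1.

$1\Rightarrow3$: Take the simplex of Lemma~\ref{simplex}. Fix a probability vector $\pi$ and let $e=(\sqrt{\pi_1},\dots,\sqrt{\pi_n})\in\CC^n$. For $w\ne0$, let $D_i(w)$ be the diagonal matrix that multiplies the first $i$ coordinates by $w$. Thus $D_0=I$ and $D_n=wI$. Put
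\begin{equation}\label{test}
P_i(w)=D_i(w)\,ee^\top D_i(w)^{-1},\qquad B_i(w)=\frac{1-w}{2\beta_i}\,e_ie_i^\top.
\end{equation}
Let $T(w)$ be the iteration matrix of the method with $P_i(w)$ in place of the $i$th resolvent and $B_i(w)$ in place of $B_i$. Its entries are Laurent polynomials. We check the hypotheses of Lemma~\ref{schwarz}.

If $|w|=1$, then $P_i(w)$ is an orthogonal projection, and hence the resolvent of a normal cone for every stepsize. Also $B_i(w)$ is $\beta_i$-cocoercive, because $|1-w|^2=2\operatorname{Re}(1-w)$. This instance of \eqref{cp} has the solution $0$, so the powers of $T(w)$ converge.

If $|w|\ge1$, define $\|y\|_{(i)}=\|D_i(w)^{-1}y\|$. Then
\[
\|y\|_{(i)}\le\|y\|_{(i-1)},\qquad \|B_i(w)y\|_{(i)}\le\beta_i^{-1}\|y\|_{(i-1)},\qquad \|P_i(w)y\|_{(i)}\le\|y\|_{(i)}.
\]
By induction along the order of evaluation, every vector computed up to and including $x_i$ has $\|\cdot\|_{(i)}$-norm at most a constant times $\|z\|$, with a constant independent of $w$. Since $\|y\|_{(n)}=\|y\|/|w|$, we obtain $\|T(w)\|=O(|w|)$.

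Now let $w=1+\varepsilon$. Lemma~\ref{slow} applies with
\[
g_i=\frac{D_ie}{e^\top D_ie},\qquad f_i=\frac{D_i^{-1}e}{e^\top D_i^{-1}e},\qquad B_i'=-\frac{e_ie_i^\top}{2\beta_i}.
\]
The $k$th coordinate of $g_i'$ is $\sqrt{\pi_k}\,(1_{\{k\le i\}}-t_i)$, and $f_i'=-g_i'$. Hence $f_i'^\top g_j'=-(C_\pi)_{ij}$. By \eqref{var} and $Y=\alpha W$, equation \eqref{disp} becomes
\[
\mu^2-\mu\sum_i\pi_i\frac{\alpha}{2\beta_i}-\Var_\pi(q)=0.
\]
By Lemma~\ref{schwarz}, this polynomial has no root in $[1,\infty)$. It is therefore positive at $\mu=1$:
\[
\Var_\pi(q)<\sum_i\pi_i\Big(1-\frac{\alpha}{2\beta_i}\Big).
\]
The choice $\pi=e_i$ gives $\alpha<2\beta_i$. Since $\pi$ is arbitrary, Lemma~\ref{dual} gives $\ell>1$.

$3\Rightarrow2$: By Theorem~\ref{conv}, it remains to compute the profile of Algorithm~1. With $b=0$ and zero initial state, $\hat z=h^{-1}\sum_j\nu_j\otimes\hat x_j$ and $\hat x_0=\hat x_n/\zeta$. So
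\[
\alpha H=Y/h+L-r_1e_1e_n^\top/\zeta,
\]
where $L$ is lower triangular, $L_{ii}=\sigma_i$, and $L_{ij}=\ip{\nu_i}{\nu_j}-r_i\delta_{j,i-1}$ for $j<i$. Thus $W=Y/\alpha$ and $\alpha\one^\top H_1\one=r_1$. The row and column sums of $\alpha H_0$ are
\begin{align*}
(\alpha H_0\one)_i&=\sigma_i+\ip{\nu_i}{p_i-p_1}-r_i=-\ip{\nu_i}{p_1},\\
(\alpha\one^\top H_0)_j&=\sigma_j+\ip{\nu_j}{p_1-p_{j+1}}-r_{j+1}=\ip{\nu_j}{p_1}.
\end{align*}
The $\nu_i$ span $\R^{n-1}$, so
\[
\one^\top H_1\one-\one^\top H_0W^\dagger H_0\one=(r_1+\|p_1\|^2)/\alpha=1/\alpha.
\]
By \eqref{aW} and \eqref{edge}, the profile is $(\alpha,\tau)$.
\end{proof}

\begin{remark}\label{rem}
1. If there are no forward operators, the proof of necessity uses only gradients of convex quadratics and normal cones of affine subspaces. The criterion then also applies to methods intended only for convex optimization.

2. The argument is a form of the Courant--Friedrichs--Lewy principle \cite{CFL}. Problem \eqref{test} is the Fourier transform of a problem on a line, along which one iteration moves information by at most one cell. The profile prescribes a wave speed $\mu$, and convergence forces $\mu<1$. Subharmonic comparison was used for explicit time discretizations by Jeltsch and Nevanlinna \cite{JN}, whose largest-disc theorem corresponds to the single condition $\alpha\le2\beta_i$.
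\end{remark}

\subsection{Convergence rates}
Consider the minimization of $\sum_iF_i$, where $F_i=f_i+h_i$, the $f_i$ are proper, lower semicontinuous and convex, and the $h_i$ are convex with $\beta_i^{-1}$-Lipschitz gradients. Take $A_i=\partial f_i$ and $B_i=\nabla h_i$, and assume that \eqref{cp} is solvable. Start a frugal method from the zero state. Let $\bar x_i$ and $\bar u_i$ be the averages of $x_i^k$ and $u_i^k=a_i^k+b_i^k$ over $0\le k<K$. The usual primal-dual gap at $(x,v)\in\HH\times\mathcal V$ is
\[
\mathcal G_K(x,v)=\sum_i\big[F_i(\bar x_i)+F_i^*(\bar u_i)-\ip{v_i}{\bar x_i}-\ip{\bar u_i}{x}\big].
\]
Worst-case constants for such gaps were obtained for the DR and Davis--Yin methods in \cite{NSJM}. The next theorem covers every convergent frugal method. Note that $\|v\|_\tau$ in \eqref{omega} is built from the two-operator special cases alone.

\begin{theorem}\label{rate}
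Let $x\in\HH$ and $v\in\mathcal V$.

{\rm1.} Algorithm~1 satisfies $\mathcal G_K(x,v)\le(\phi_0(x,v)+c_0)/(2\alpha K)$ for all $K\ge1$, where
\[
c_0=\sum_{k,i}\max\{\alpha/\beta_i-r_i,0\}\,\|x_i^k-x_{i-1}^k\|^2<\infty
\]
and $\phi_0(x,v)\le(\|x\|+\alpha\|v\|_\tau)^2$. If $v_i\perp x$ and $r_i\ge\alpha/\beta_i$ for all $i$, then
\[
\mathcal G_K(x,v)\le\frac1{2K}\Big(\frac{\|x\|^2}{\alpha}+\alpha\|v\|_\tau^2\Big).
\]

{\rm2.} Suppose that $v_i\perp x$ for all $i$. For every convergent frugal method with profile $(\alpha,\tau)$ and every $K$, there is a solvable problem with $h_i=0$ and continuous $f_i$ on which
\[
\mathcal G_K(x,v)=\frac1{2K}\Big(\frac{\|x\|^2}{\alpha}+\alpha\|v\|_\tau^2\Big)+O(K^{-2}).
\]
\end{theorem}
\begin{proof}
1: The subgradient inequality and the descent lemma give
\[
F_i(x_i^k)+F_i^*(u_i^k)\le\ip{u_i^k}{x_i^k}+\frac1{2\beta_i}\|x_i^k-x_{i-1}^k\|^2.
\]
Insert this into \eqref{en}, sum over $k<K$, and apply Jensen's inequality. The number $c_0$ is finite by Theorem~\ref{conv}. The remaining assertions follow from $\|p_1\|<1$ and
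\[
\phi_0(x,v)=\|x\|^2+\alpha^2\|v\|_\tau^2+2\ip{p_1\otimes x}{\omega(v)},
\]
whose last term vanishes if $v_i\perp x$ for all $i$.

2: Put $g=-x/(\alpha K)$ and $d=-W^\dagger v/K$, so that $d_i\perp x$. Let $P$ be the orthogonal projection onto $x^\perp$, and define
\[
f_i(y)=\Lambda\|Py-d_i\|+\delta_{i1}\max\{\ip gy,-\Lambda\}.
\]
The problem is solvable and separates along $\R x\oplus x^\perp$. Consider the solution of \eqref{model} with $z^0=0$ and $b=0$ for which $a^k\equiv(g,0,\dots,0)$ on $\R x$ and $x^k\equiv d$ on $x^\perp$. For large $\Lambda$ it satisfies $a_i^k\in\partial f_i(x_i^k)$ for all $k<K$, so it is the actual run. By \eqref{drift},
\[
(\mathrm{Id}-P)\bar x_1=x/2+O(1/K),\qquad P\bar u_i=v_i/2+O(1/K).
\]
Also $f_i(\bar x_i)=\delta_{i1}\ip g{\bar x_1}$ and $f_i^*(\bar u_i)=\ip{d_i}{\bar u_i}$. Hence
\[
\mathcal G_K(x,v)=\ip g{\bar x_1-x}+\sum_i\ip{d_i}{\bar u_i-v_i}
=\frac{\|x\|^2}{2\alpha K}+\frac{\ip v{W^\dagger v}}{2K}+O(K^{-2}).
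\]
By Lemma~\ref{simplex}, $\ip v{W^\dagger v}=\alpha\|v\|_\tau^2$.
\end{proof}

\begin{remark}
The condition $r_i\ge\alpha/\beta_i$ is automatic when there are no forward operators. In that case every convergent frugal method is matched in its worst-case constant, at all orthogonal test pairs at once, by one instance of Algorithm~1. Inertial terms and additional memory cannot improve this constant.
\end{remark}

\section{Applications}\label{s4}
\subsection{Three operators}
The first corollary gives the limit to the stepsize question of \cite{WXC} over all methods.

\begin{corollary}\label{three}
For $0\in Ax+Bx+Cx$ with $B$ $\beta$-cocoercive, a convergent frugal method with profile $(\alpha,\tau)$ exists if and only if
\[
0<\alpha<2\beta\quad\text{and}\quad\frac1\tau<1+\sqrt{1-\frac{\alpha}{2\beta}}.
\]
In particular, a convergent frugal method that becomes relaxed DR with parameters $(\gamma,\lambda)$ when $B=0$ must satisfy
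\[
\gamma<2\beta(2-\lambda)\ \text{ if }\lambda\ge1,\qquad \gamma<2\beta/\lambda\ \text{ if }\lambda\le1.
\]
\end{corollary}
\begin{proof}
The simplex is a segment of length $\tau$. Wherever $B$ is evaluated, the two weights are $1$ and $\sqrt{1-\alpha/(2\beta)}$. Apply Theorem~\ref{main} and \eqref{drp}.
\end{proof}

For $1\le\lambda<2$ this is exactly the range proved by Davis and Yin \cite{DY}, so no other frugal extension of DR admits larger stepsizes. By Remark~\ref{special}, the whole region of profiles is also attained with the evaluation pattern of \eqref{wxc}, by changing the single coefficient $p$.

\begin{corollary}
For three resolvents and no forward operator, the slowdowns $\tau_{12},\tau_{23},\tau_{13}$ are attainable if and only if they are the sides of a nondegenerate triangle with the following property. If the triangle is acute, its orthic triangle has perimeter greater than $1$. Otherwise, its shortest altitude is greater than $1/2$.
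\end{corollary}
\begin{proof}
Let the triangle have area $\Delta$ and circumradius $\varrho$. The numbers $\|\nu_i\|$ are the reciprocals of its altitudes, so $q_1q_2q_3$ is a similar triangle with ratio $1/(2\Delta)$. By Lemma~\ref{dual}, $1/\ell$ is the radius of the smallest disc containing it. In the acute case this gives $\ell=2\Delta/\varrho$, which is the orthic perimeter. Otherwise the longest side is a diameter of the disc, and $\ell$ is twice the shortest altitude.
\end{proof}

\subsection{Direct extensions}
A direct extension of a two-operator method has that method as its special case on every pair. All its slowdowns are therefore equal.

\begin{corollary}
Without forward operators, a convergent frugal method with $\tau_{ij}=\tau$ for all $i\ne j$ exists if and only if
\[
\tau^2>\frac{n^2-1}{6n}.
\]
Hence a two-operator method with slowdown $\tau$ has no convergent frugal direct extension to $n\ge6\tau^2+1$ operators, even for convex optimization.
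\end{corollary}
\begin{proof}
For the regular simplex, $Y=2\tau^{-2}(I-\one\one^\top/n)$. Thus $\|q_i-q_j\|^2=2l(n-l)/(n\tau^2)$ with $l=|i-j|$. The configuration has cyclic symmetry, so its smallest enclosing ball is centered at the centroid and has every $q_i$ on its boundary. Therefore
\[
\frac1{\ell^2}=\frac1{2n}\sum_{l=0}^{n-1}\frac{2l(n-l)}{n\tau^2}=\frac{n^2-1}{6n\tau^2}.
\]
Apply Theorem~\ref{main} and Remark~\ref{rem}.
\end{proof}

The billiard orbit of the regular simplex was found by B\'edaride and Rao \cite{BR}. As an example, $n$-block ADMM with penalty $\gamma$ and multiplier step $\vartheta\gamma$ is, on the dual problem,
\[
x_i^k=z^k-\gamma\sum_{j\le i}a_j^k-\gamma\sum_{j>i}a_j^{k-1},\qquad z^{k+1}=z^k-\vartheta\gamma\sum_ja_j^k.
\]
Here $G_{ij}=\gamma(\vartheta/h+1)$ for $j\le i$ and $G_{ij}=\gamma(\vartheta/h+1/\zeta)$ for $j>i$. So $\tau_{ij}^2=1/\vartheta$, and convergence requires $\vartheta<6n/(n^2-1)$.

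\subsection{Optimal design}
Finally, the best rate constant over all convergent methods is the value of a concave maximization problem in $n$ variables.

\begin{corollary}
Suppose that there are no forward operators. Let $v\in\mathcal V$ satisfy $v_i\perp x$, and put $\Sigma=(\ip{v_i}{v_j})_{i,j}$. Then
\[
\inf_{\text{methods}}\ \liminf_{K\to\infty}\ K\sup_{\text{problems}}\mathcal G_K(x,v)
=\|x\|\,\max_\pi\,\tr\big(\Sigma^{1/2}C_\pi\Sigma^{1/2}\big)^{1/2},
\]
where the infimum is over convergent frugal methods, the supremum is over solvable convex problems, and the maximum is over probability vectors.
\end{corollary}
\begin{proof}
Put $\Theta(Y)=\max_\pi\tr(YC_\pi)$. By Theorem~\ref{main} and Lemma~\ref{dual}, the attainable profiles correspond to arbitrary $\alpha>0$ and simplices with $\Theta(Y)<1$. Also $\|v\|_\tau^2=\tr(Y^\dagger\Sigma)$. By Theorem~\ref{rate} and minimization over $\alpha$, the left-hand side is $\|x\|$ times
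\[
\inf_{\Theta(Y)<1}\big(\tr(Y^\dagger\Sigma)\big)^{1/2}
=\inf_Y\max_\pi\tfrac12\big(\tr(Y^\dagger\Sigma)+\tr(YC_\pi)\big).
\]
The equality follows by scaling $Y$. The last function is convex in $Y$ and, by \eqref{var}, concave in $\pi$. Sion's minimax theorem allows us to exchange the infimum and the maximum. It remains to apply, on $\one^\perp$, the formula
\[
\inf_{Y\succ0}\tfrac12\big(\tr(Y^{-1}\Sigma)+\tr(YC)\big)=\tr(\Sigma^{1/2}C\Sigma^{1/2})^{1/2}.
\]
It is proved in \cite{BJL} for positive definite $\Sigma$ and $C$, and extends to semidefinite matrices by decreasing limits.
\end{proof}

\section{Discussions and conclusions}\label{s5}
The two-operator special cases of a convergent frugal method determine a simplex, and the only restriction on that simplex is that its billiard length exceed one. Every admissible simplex is realized by Algorithm~1.

The criterion decides which profiles can be unified. It does not say that every method with an admissible profile converges: three-block ADMM has the admissible slowdowns $\tau_{ij}=1$ and diverges \cite{CHYY}. The results concern fixed coefficients and one call per operator, and the rate constants concern uniform averages. The weights $\kappa_i$ were obtained from nonsymmetric cocoercive operators, so a larger region may be available when the $B_i$ are known to be gradients. A method with repeated calls prescribes a longer itinerary of facets, and it is natural to ask whether the corresponding billiard orbit plays the same role.

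\end{document}
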